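\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,booktabs,tabularx}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{asp}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\J}{\mathcal{J}}
\newcommand{\cmax}{C_{\max}}
\newcommand{\amax}{a_{\max}}
\newcommand{\bmax}{b_{\max}}
\newcommand{\nr}{\mathrm{nr}}
\newcommand{\NI}{\mathrm{NI}}

\title{An Elementary Proof of Fixed-Parameter Tractability\\
for Material Consumption Scheduling with One Resource}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the \textsc{Material Consumption Scheduling Problem}, jobs use up a material that
is delivered at given dates, and the makespan is to be minimized. For one machine and
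one resource, Bentert, Bredereck, Gy\"orgyi, Kaczmarczyk, and Niedermeier proved
fixed-parameter tractability with respect to the number~$q$ of supply dates plus the
largest resource requirement~$\amax$. Their proof rests on an extension of Lenstra's
integer programming algorithm. We give a short proof that uses only an exchange
argument, the pigeonhole principle, and the textbook recurrence over sets of jobs.
It solves instances with $n$~jobs in $(q+\amax)^{O(\amax)}\cdot n+O(n\log n)$
arithmetic operations.
\end{abstract}

\section{Introduction}

Picture a workshop with one machine and a list of orders. Each order occupies the
machine for some time and uses up some raw material, which arrives according to a
known delivery plan. To keep the machine busy until the next delivery, it is natural
to begin with the orders that give the most working time per unit of material.
Figure~\ref{fig:example} shows that this greedy rule can fail. We will see, however,
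that if deliveries are few and each order needs little material, then some optimal
schedule is never far from the greedy one.

\begin{figure}[h]
\centering
\begin{tabular}{c|ccc}
$j$ & 1 & 2 & 3\\ \midrule
$p_j$ & 5 & 3 & 3\\
$a_j$ & 3 & 2 & 2
\end{tabular}
\qquad\qquad
\begin{tabular}{c|cc}
$\ell$ & 1 & 2\\ \midrule
$u_\ell$ & 0 & 6\\
$\tilde b_\ell$ & 4 & 3
\end{tabular}
\caption{Three jobs (left) and two supplies (right). In the greedy sequence $1,2,3$,
job~$2$ waits until time~$6$ and the makespan is~$12$. The sequence $2,3,1$ achieves
makespan~$11$.}
\label{fig:example}
\end{figure}

The formal problem reads as follows, where $[k]:=\{1,\dots,k\}$ and all input numbers
are non-negative integers, encoded in binary unless stated otherwise.

\begin{center}
\begin{minipage}{.95\textwidth}
\textsc{Material Consumption Scheduling Problem} (one machine, one resource)\\[2pt]
\begin{tabularx}{\textwidth}{@{}lX@{}}
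\textbf{Input:} & Jobs $\J=[n]$ with processing times~$p_j$ and requirements~$a_j$,
and supply dates $0=u_1<\dots<u_q$ at which $\tilde b_1,\dots,\tilde b_q$ units of the
resource arrive.\\
\textbf{Task:} & Process the jobs one at a time and without preemption, so that the
jobs started so far never require more than has been supplied so far, and so that the
last completion time~$\cmax$ (the \emph{makespan}) is minimum.
\end{tabularx}
\end{minipage}
\end{center}

\paragraph{Related Work.}
Scheduling with non-renewable resources on machines goes back to
Carlier~\cite{Carlier} and S\l{}owi\'nski~\cite{Slowinski}. Gy\"orgyi and
Kis~\cite{GK} related the case of two supply dates to knapsack problems.
Bentert et al.~\cite{BBGKN} began the parameterized study. They showed that $q$ alone
gives W[1]-hardness, and their main algorithmic theorem is fixed-parameter
tractability for $q+\amax$, where $\amax:=\max_j a_j$~\cite[Theorem~5]{BBGKN}. Their
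proof, the only one we know of, combines a domination lemma with an integer program
that has $2q\amax+2q$ variables and concave constraints. That program is solved by a
theorem of Bredereck et al.~\cite{BFNST}, which in turn relies on Lenstra's
algorithm~\cite{Lenstra}.

Our proof invokes none of these results, but it borrows several ideas. Closing gaps by
delaying jobs, processing jobs of equal requirement longest first, and describing a
set of jobs by one counter per requirement all appear in~\cite{BBGKN}. For
\textsc{Knapsack}, it is known that exchanging sets of equal weight brings an optimal
solution close to the greedy one; see Polak et al.~\cite[Lemma~2.1]{PRW}, who follow
Eisenbrand and Weismantel~\cite{EW}. Trading $t$~items of weight~$s$ for $s$~items of
weight~$t$ is folklore. Dynamic programming over sets of jobs is the classical method
of Held and Karp~\cite{HK}, and Balas~\cite{Balas} restricted it to sequences near a
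reference order for the traveling salesman problem. What we add is the observation
that the knapsack exchange respects all $q$ supply constraints at once if each of the
two exchanged sets starts within a single supply period.

\paragraph{Preliminaries and Notation.}
Let $b_\ell:=\tilde b_1+\dots+\tilde b_\ell$, $\bmax:=\max_\ell\tilde b_\ell$, and
$u_{q+1}:=\infty$. For $S\subseteq\J$, let $p(S):=\sum_{j\in S}p_j$ and
$a(S):=\sum_{j\in S}a_j$. By~$\J_s$ we denote the set of jobs with requirement~$s$.

A \emph{schedule} is a sequence of the jobs together with non-negative starting times,
such that no job starts before its predecessor ends. A \emph{prefix} is the set of the
first $k$~jobs of the sequence, for some~$k\ge0$. The $\ell$-th \emph{phase} is the
(possibly empty) set of jobs that start in $[u_\ell,u_{\ell+1})$. A schedule is
\emph{feasible} if
\begin{equation}\label{eq:feasible}
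\text{for each $\ell\in[q]$, the jobs starting before $u_{\ell+1}$ require at most
$b_\ell$ units in total.}
\end{equation}

Delaying jobs preserves~\eqref{eq:feasible}. By pushing all jobs towards the last one,
we can therefore make any feasible schedule \emph{gapless} (no idle time between jobs)
without changing its makespan. In three-field notation, our problem is $1|\nr=1|\cmax$
and its gapless, or non-idling, version is $1,\NI|\nr=1|\cmax$. Solving the former thus
solves the latter. If one also insists on starting at time~$0$, as in~\cite{BBGKN},
then a non-idling solution exists exactly if the optimal makespan is~$p(\J)$.

\begin{asp}\label{asp}
We have $a(\J)\le b_q$, all requirements are positive, and the jobs are numbered so
that $p_1/a_1\ge p_2/a_2\ge\dots\ge p_n/a_n$.
\end{asp}

This loses no generality. If $a(\J)>b_q$, then no schedule is feasible. Moving the
jobs of~$\J_0$ to the front of a gapless schedule only delays the other jobs, so we may
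process~$\J_0$ during $[0,p(\J_0)]$. We then delete~$\J_0$, take $p(\J_0)$ as the new
time~$0$, and merge all supplies up to that moment into one. Neither $q$ nor~$\amax$
grows. Finally, we sort the jobs.

\paragraph{Primer on Multivariate Complexity.}
A problem is \emph{fixed-parameter tractable} for a parameter~$\rho$ if each
instance~$I$ can be solved in $f(\rho)\cdot|I|^{O(1)}$ time for some computable~$f$.
The standard evidence against this is W[1]-hardness, or NP-hardness for a constant
value of~$\rho$.

\paragraph{Our Contributions.}
We prove from first principles that $1|\nr=1|\cmax$ and its non-idling version are
fixed-parameter tractable for $q+\amax$ (Theorem~\ref{thm:main}). This is the full
statement of~\cite[Theorem~5]{BBGKN}. We also obtain an explicit running time in which
$q$ does not occur in the exponent. The proof is in Section~\ref{sec:fpt}.
Section~\ref{sec:hard}, on which it does not depend, recovers the two single-resource
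hardness theorems of~\cite{BBGKN} from one short reduction. We do not treat the
extension to several resources~\cite[Proposition~2]{BBGKN}.

\section{Computational Hardness Results}\label{sec:hard}

We first recall why few supplies, or small supplies, are not enough. In \textsc{Unary
Bin Packing}, we are given positive integers $s_1,\dots,s_n$, $k$, and~$B$ in unary,
and ask whether items of sizes $s_1,\dots,s_n$ fit into $k$~bins of capacity~$B$. This
problem is NP-hard, and W[1]-hard for the parameter~$k$~\cite{JKMS}. Padding with
items of size~$1$, we may assume that $\sum_j s_j=kB$. For $c=1$ the reduction below is
that of Bentert et al., and for $c=B$ it is a variant of theirs without the auxiliary
job.

\begin{proposition}[{\cite[Theorems~1 and~2]{BBGKN}}]
Even in unary encoding, $1|\nr=1,\,p_j=a_j|\cmax$ is W[1]-hard for the parameter~$q$,
and $1|\nr=1,\,p_j=ca_j|\cmax$, with $c$ part of the input, is NP-hard for $\bmax=1$.
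\end{proposition}

\begin{proof}
Let $c\in\{1,B\}$. Create jobs with $a_j=s_j$ and $p_j=cs_j$. For $0\le i<k$, supply
$B/c$ units at each of the times $ciB,\,ciB+1,\,\dots,\,ciB+c-1$. Then $q=k$ if $c=1$,
and $\bmax=1$ if $c=B$. We claim that a packing exists if and only if some feasible
schedule has $\cmax<ckB+c$.

Given a packing, process the bins one after another from time $c-1$. Bin $i+1$ starts
at time $ciB+c-1$, when $(i+1)B$ units have arrived. So the schedule is feasible, and
$\cmax=ckB+c-1$.

Conversely, take a feasible schedule with $\cmax<ckB+c$. For $1\le i<k$, let $S_i$ be
its longest prefix with $a(S_i)\le iB$. The job following~$S_i$ cannot start before
time~$ciB$, so $\cmax\ge ciB+c\,(kB-a(S_i))$. This forces $a(S_i)=iB$. Cutting the
sequence after $S_1,\dots,S_{k-1}$ gives a packing.
\end{proof}

\section{Parameterized Tractability}\label{sec:fpt}

Throughout this section we use Assumption~\ref{asp} and write $A:=\amax$. The greedy
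sequence is $1,2,\dots,n$, and its prefixes are the sets~$[k]$. We show that the
prefixes of some optimal schedule are close to these sets, and then search through all
such prefixes.

\subsection{Identifying Near-Greedy Solutions}

\begin{definition}
An \emph{inversion} of a schedule is a pair $(X,Y)$ of non-empty job sets with
$a(X)=a(Y)$ such that $X$~lies within one phase, $Y$~lies within one phase (possibly
the same), and every job of~$X$ is processed before, but has a larger number than,
every job of~$Y$.
\end{definition}

In an inversion, $Y$ needs as much material as~$X$ and keeps the machine busy for at
least as long. So it cannot hurt to swap them.

\begin{lemma}\label{lem:exchange}
Some optimal schedule has no inversion.
\end{lemma}

\begin{proof}
Among the gapless optimal schedules, let $\sigma$ have the lexicographically smallest
job sequence, and let $g$ be the time at which it starts. Suppose that $(X,Y)$ is an
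inversion of~$\sigma$. Every ratio $p_j/a_j$ in~$Y$ is at least every such ratio
in~$X$, so $a(X)=a(Y)$ implies $p(Y)\ge p(X)$.

Take the jobs of $X\cup Y$ out of the sequence. Reinsert all of~$Y$ where the first job
of~$X$ stood, and all of~$X$ where the first job of~$Y$ stood. Let $\sigma'$ process the
new sequence without gaps from time~$g$. It has the same makespan as~$\sigma$ and a
lexicographically smaller sequence. To reach a contradiction, we check that $\sigma'$
satisfies~\eqref{eq:feasible}.

Fix $\ell\in[q]$, and let $S$ be the union of the first $\ell$ phases of~$\sigma$, so
$a(S)\le b_\ell$. If $S=\J$, then there is nothing to check. Otherwise
$g+p(S)\ge u_{\ell+1}$, because the job following~$S$ in~$\sigma$ starts at time
$g+p(S)$. Each of $X$ and~$Y$ is contained in~$S$ or disjoint from~$S$, and
$Y\subseteq S$ implies $X\subseteq S$. Let $S':=(S\setminus X)\cup Y$ if $S$
contains~$X$ but not~$Y$, and let $S':=S$ otherwise. Then $S'$ is a prefix
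of~$\sigma'$ with
\[
 g+p(S')\ge g+p(S)\ge u_{\ell+1}
 \qquad\text{and}\qquad
 a(S')=a(S)\le b_\ell .
\]
Hence only jobs of~$S'$ start before~$u_{\ell+1}$ in~$\sigma'$, and they require at
most $b_\ell$ units.
\end{proof}

\begin{definition}\label{def:near}
A set $S$ of $k$~jobs is \emph{near-greedy} if, for every $s\in[A]$,
\begin{enumerate}
\item[(i)] $S\cap\J_s$ consists of the $|S\cap\J_s|$ lowest-numbered jobs of~$\J_s$, and
\item[(ii)] the \emph{deviation} $d_s:=|S\cap\J_s|-|[k]\cap\J_s|$ satisfies
$|d_s|<qA^2$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:near}
In a schedule without inversions, every prefix is near-greedy.
\end{lemma}

\begin{proof}
Let $S$ be the prefix with $k$~jobs. The jobs of~$\J_s$ are processed in increasing
order, since two of them out of order would form an inversion of singletons. This
gives~(i).

The sets $S\setminus[k]$ and $[k]\setminus S$ have the same size~$m$, and $|d_s|\le m$
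for all~$s$. For~(ii), it thus suffices to show that $m<qA^2$. Suppose otherwise. There
are only $qA$ combinations of a phase and a requirement. By the pigeonhole principle,
$S\setminus[k]$ contains $A$~jobs with a common phase and a common requirement~$s$, and
$[k]\setminus S$ contains $A$~jobs with a common phase and a common requirement~$t$. Let
$X$ consist of $t$ of the former jobs, and let $Y$ consist of $s$ of the latter. Then
$a(X)=st=a(Y)$. The jobs of~$X$ lie in the prefix~$S$ and have numbers above~$k$, while
the jobs of~$Y$ lie outside~$S$ and have numbers at most~$k$. So $(X,Y)$ is an
inversion, a contradiction.
\end{proof}

\subsection{Applying Near-Greedy Solutions}

It remains to run the usual dynamic program over sets of jobs on the near-greedy sets
alone.

\begin{theorem}\label{thm:main}
Both $1|\nr=1|\cmax$ and $1,\NI|\nr=1|\cmax$ are fixed-parameter tractable for the
parameter $q+\amax$. For $\amax\ge1$, they can be solved with
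$(q+\amax)^{O(\amax)}\cdot n+O(n\log n)$ arithmetic operations on numbers of
polynomial length.
\end{theorem}

\begin{proof}
As noted in the preliminaries, it suffices to solve $1|\nr=1|\cmax$. For
$S\subseteq\J$, let $r(S)$ be the earliest supply date~$u_\ell$ with $b_\ell\ge a(S)$.
Condition~\eqref{eq:feasible} says precisely that the last job of each non-empty
prefix~$S$ starts no earlier than~$r(S)$. Set $T(\emptyset):=0$ and, for the non-empty
near-greedy sets~$S$ in order of size, compute
\[
 T(S):=\min\Bigl\{\,\max\{T(S\setminus\{j\}),\,r(S)\}+p_j \;:\;
 j\in S \text{ and } S\setminus\{j\}\text{ is near-greedy}\Bigr\},
\]
where $\min\emptyset=\infty$. By induction on~$|S|$, with $j$ as the last job, $T(S)$ is
the least makespan of a feasible schedule of the jobs in~$S$ all of whose prefixes are
near-greedy. By Lemmas~\ref{lem:exchange} and~\ref{lem:near}, $T(\J)$ is the optimal
makespan. Tracing back the minima yields an optimal schedule.

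By Definition~\ref{def:near}, a near-greedy set is determined by its size~$k$ and its
deviations $d_1,\dots,d_A$. We index the table by these at most $(n+1)(2qA^2)^A$
tuples, and we precompute all numbers $|[k]\cap\J_s|$. A tuple describes a near-greedy
set exactly if $\sum_s d_s=0$ and $0\le|[k]\cap\J_s|+d_s\le|\J_s|$ for all~$s$. By~(i),
the job~$j$ in the recurrence must be the highest-numbered job of some $S\cap\J_s$, so
there are at most $A$~choices for it. Each entry thus takes $O(A^2+q)$ operations.
Including the sorting for Assumption~\ref{asp}, the total is
\[
 O\bigl((A^2+q)\,(2qA^2)^A\cdot n+n\log n\bigr).\qedhere
\]
\end{proof}

\section{Conclusion}

For a single resource, fixed-parameter tractability for $q+\amax$ has a simple reason:
in some optimal schedule, for every~$k$, fewer than $q\amax^2$ of the first $k$~jobs
lie outside the greedy choice of $k$~jobs. Since $q$ occurs only in the base of the
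running time, the same algorithm takes polynomial time for every constant~$\amax$,
however many supply dates there are.

Our argument needs one order of the jobs by processing time per unit of material, and
several resources provide no such order. It would be interesting to know whether
integer programming can be avoided in that setting as well.

\end{document}
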